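# Noise squares the delay: broadcast time and minimax regret over adaptively switching, jointly connected digraphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines the price of link noise in jointly connected networks. There are $N$ agents, and the union of the digraphs over each window of $B$ rounds is strongly connected. In each round, every link carries one use of a fixed noisy channel and receivers do not learn the senders' identities. The digraph is chosen by an adversary that sees the agents' states and current messages. Without noise, one bit reaches all agents in $NB$ rounds. We show that, for $B$ at most polynomial in $N$, noise raises the optimal time to $(NB)^2$, up to logarithmic factors. The lower bound covers every protocol. It holds on undirected graphs of degree at most four for finite alphabets whose likelihood ratios have finite fourth moments, and on digraphs of logarithmic in-degree for bounded vectors in Gaussian noise. We deduce the minimax agent regret of distributed online convex optimization in this model, up to logarithmic factors, for fixed dimension, bounded subgradients, bounded comparators and horizons $T\ge N^2B^2$. It is of order $N^2B\sqrt T$ for convex costs and $N^3B^2$ for strongly convex costs.**

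***Index Terms*—distributed optimization; regret analysis; jointly connected digraphs; noisy communication; lower bounds.**

## I. Introduction

Agents that learn from separate data streams can perform only as well as their network allows. In distributed online optimization, $N$ agents make decisions over $T$ rounds and compete with the minimizer of

$$\sum_{t=1}^T\sum_{i=1}^N f_t^i(x),$$

although agent $i$ sees only its own costs $f^i_t$, and sees each of them after deciding. Mateos-Núñez and Cortés [1] proved that joint connectivity of weight-balanced digraphs is enough for square-root and logarithmic regret. The network enters their bounds through a time constant of order $N^2B$, and they list noise among the effects left to be understood. We ask which time constant is unavoidable, for any algorithm, once links are noisy.

As an example, consider mobile sensors that exchange a short signal with whoever is nearby. One sensor detects an event. Over a stable link it could repeat the alarm until its neighbor was certain. Joint connectivity promises much less: one link per window from the informed sensors to the others, which can be hidden among about $NB$ pairs of receivers and rounds. Each receiver then sees a bias of order $1/(NB)$ and, on its own, needs $(NB)^2$ samples to detect it. The receivers together collect enough evidence far sooner. The question is whether they can pool it over the same unreliable network. We prove that in the worst case they cannot.

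*Literature review:* Agent regret was studied for fixed graphs in [2] and for switching graphs in [1], [3]. On fixed undirected graphs with reliable links its dependence on the network is known up to logarithms [4], even under compression [5]. For jointly connected graphs, linear averaging takes order $N^2B$ rounds [6], and the quadratic dependence on $N$ is necessary for smooth rules with one scalar state [7]. That restriction on the rules matters. Flooding takes at most $NB$ rounds [8], and for $B=1$ randomized protocols approximate averages in linear time [9].

Work on noisy consensus has largely analyzed particular stochastic approximation schemes, e.g., [10]. On a fixed graph, coding removes noise at a cost logarithmic in the degree [11]. The work closest to ours concerns the noisy PULL model, in which each agent hears a uniformly random peer in each round. There, spreading a bit from an unknown source takes $\Omega(N)$ rounds, even if senders are identified [12]. Pooling weak evidence by majority achieves $O(N\log N)$ rounds [13]. We know of no earlier lower bound, valid for all protocols, that puts the time to deliver one bit polynomially above $NB$.

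*Statement of contributions:* We work with unlabeled links and an adversary that sees the current messages, as in [8], and add a fixed noisy channel. The channels and degree bounds are specified in Section III, and $B$ is at most polynomial in $N$. Our central result is that any set of at most half the agents can be statistically isolated from each remaining agent for $N^2B^2/\operatorname{polylog}N$ rounds, although the network stays $B$-jointly connected. The agents may have identifiers, random coins and unlimited memory. A thresholded integrator matches the bound up to logarithms. We then obtain upper and lower regret bounds that match up to logarithms in fixed dimension. The main tool is a concentration inequality for nearly independent agents. It controls events shared by only logarithmically many agents, over a horizon on which the joint law need not be close to a product.

## II. Preliminaries

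This section fixes notation and collects the results we cite. Logarithms are natural unless indicated, $\mathcal X\subset\mathbb R^d$ is the closed ball of radius $R$ about the origin, and $\Pi$ is the projection onto it.

*Probability:* We write $Pg=\int g\,dP$, and $\mathrm{TV}$ for total variation distance. A law $P$ is *$\eta$-close* to $Q$ if $P\ll Q$ and $\|dP/dQ-1\|_{L^4(Q)}\le\eta$. This implies relative entropy at most $\eta^2$. The laws $\eta$-close to $Q$ form a convex set, and closeness survives applying the same random map to both laws. The centerpoint theorem [14] states that every Borel probability measure on $\mathbb R^r$ has a point such that each closed halfspace containing it has mass at least $1/(r+1)$.

*Online gradient descent:* Consider $K$ convex functions with gradients bounded by $G$ on $\mathcal X$. Projected online gradient descent with steps $s_l=2R/(G\sqrt l)$ has regret at most $3GR\sqrt K$. If the functions are $(p/2)$-strongly convex, the steps $s_l=2/(pl)$ give regret at most $(G^2/p)(1+\log K)$ [15, Ch. 3].

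*Graph theory:* A *window* is a set of rounds $\{(k-1)B+1,\dots,kB\}$. A sequence of digraphs on $\{1,\dots,N\}$ is *admissible* if all in-degrees are at most $\Delta$ and the union over each window is strongly connected. An undirected graph is a symmetric digraph, and with unit weights it is weight-balanced.

## III. Problem statement

A channel assigns an output law $W_m$ to each message $m\in\mathcal M$. We treat two types.

- **Digital.** The set $\mathcal M$ has $q<\infty$ elements. The laws $W_m$ are not all equal, and each is $\kappa$-close to every other for some $\kappa<\infty$. Examples are the binary symmetric channel with crossover probability in $(0,1/2)$ and finite constellations in Gaussian noise. Here we set $\Delta=4$ and $e_0=5$.
- **Analog.** The set $\mathcal M$ is the closed ball of radius $A>0$ in $\mathbb R^{d_c}$, and $W_m=\mathcal N(m,I)$. Here we set $\Delta=\lceil300\log(NB)\rceil+1$ and $e_0=2d_c+5$.

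Throughout, the channel is fixed and $B\le N^{b_0}$ for a fixed $b_0$. The positive constants $c,C$, the constants in $O(\cdot)$, and the meaning of "large $N$" depend only on the channel and $b_0$.

An agent's *history* consists of its identifier, the problem parameters, its initial data and coins, and everything it has received. Initial coins may be shared. Round $t$ has three stages.

1. Each agent $i$ chooses a decision $x_t^i\in\mathbb R^d$ and a message $m_t^i\in\mathcal M$ from its history.
2. The adversary, which knows all histories and may randomize, chooses the digraph and the costs $f_t^i$.
3. Each agent receives its cost function, fresh private coins, and an unordered list containing one sample of $W_{m^j_t}$ for each in-neighbor $j$. All samples are independent.

The adversary does not know future noise or coins, and its digraphs must be admissible in every execution. Costs are convex with subgradients bounded by $H$. The *strongly convex case* also requires $p$-strong convexity on $\mathcal X$, which forces $pR\le H$. In the convex case we put $p=0$. The regret of agent $j$ is

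$$\mathcal R^j_T:=\max_{u\in\mathcal X}\sum_{t=1}^T\sum_{i=1}^N\big(f_t^i(x_t^j)-f_t^i(u)\big).$$

## IV. Dynamics for online optimization over noisy links

We first give a rule that computes the OR of one input bit per agent. Fix messages $m_0,m_1$ and an event $E$ with $\gamma:=W_{m_1}(E)-W_{m_0}(E)>0$. For an error tolerance $\epsilon\in(0,1]$, let

$$\Theta:=\big\lceil\Delta NB\gamma^{-2}\log(2N/\epsilon)\big\rceil,\qquad\tau:=2NB\Theta. \tag{1}$$

Agents with input 1 start *awake*. Awake agents send $m_1$ and the others send $m_0$. Each agent runs the integrator

$$I^i_t=I^i_{t-1}+\frac1\gamma\sum_{y\text{ received in round }t}\big(\mathbf 1_E(y)-W_{m_0}(E)\big),\qquad I_0^i=0, \tag{2}$$

and wakes permanently once $I^i_t\ge\Theta$. After $\tau$ rounds it outputs 1 if it is awake. One agent can thus broadcast a bit while all others use input 0.

For optimization, take $\epsilon=T^{-2}$ and split time into blocks of length

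$$D:=(d+\lceil\log_2N\rceil)\,\tau .$$

In block $k$, each agent plays its copy of a point $y_k$ and averages its own subgradients at that point. In block $k+1$, agent 1 draws a uniformly random agent and broadcasts its index. That agent rounds each coordinate of its average to $\pm H$ without bias, and broadcasts the resulting vector $\hat g_k$. Every agent uses the vector it decodes to set

$$y_{k+2}=\Pi\big(y_k-s_{\lceil k/2\rceil}\hat g_k\big),\qquad y_1=y_2=0, \tag{3}$$

with the steps of Section II for $G=3H\sqrt d$. Interleaving two copies of an algorithm to absorb delay is an idea from [16].

Informally, our results say that (2) and, in fixed dimension, (3) are optimal up to logarithms. The analysis has three steps:

(i) bounding the delay of (2);

(ii) showing that independent agents keep their statistics under small, evenly spread perturbations;

(iii) constructing admissible digraphs under which communication is only such a perturbation.

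## V. Delay analysis

This section carries out these steps in order.

### A. Bound on the delay of the thresholded integrator

**Proposition V.1.** (Computation of OR): Start (2) at the beginning of a window. Against any adversary, all agents output the OR of the inputs with probability at least $1-\epsilon$.

*Proof:* Subtract from $I^i_t$ the number of samples that $i$ has received from awake agents. Indexed by samples, the difference is a martingale with at most $\Delta\tau$ increments, each confined to an interval of length $1/\gamma$. By the maximal Azuma–Hoeffding inequality, all $N$ differences stay in $(-\Theta,\Theta)$ except with probability

$$2N\exp\big(-2\Theta^2\gamma^2/(\Delta\tau)\big)\le\epsilon .$$

Assume that they do. If all inputs are 0, no agent can be the first to wake. Otherwise, consider a window that begins with some agent asleep. It contains a link from an agent awake at its start to an agent asleep at its start. Charge the window to the latter. An agent that has received $2\Theta$ samples from awake agents is itself awake, so no agent is charged more than $2\Theta$ times. Hence all are awake after $2N\Theta$ windows. ∎

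### B. Concentration under diffuse perturbations

Consider $n\ge7$ agents, and let $\omega_t^i=(Y_0^i,\dots,Y_t^i)$ be the *record* of agent $i$. In the *reference process* the agents are independent, and $Y_t^i$ is drawn from a given kernel $Q_t^i(\omega^i_{t-1},\cdot)$.

Now take another process, adapted to a filtration $(\mathcal F_t)$, with the same law at time 0. We call it *$\eta$-diffuse* if, for every $t\ge1$, the conditional law of $(Y_t^i)_i$ given $\mathcal F_{t-1}$ has the following properties, where $Q_i:=Q_t^i(\omega_{t-1}^i,\cdot)$.

(a) Its $i$th marginal is $\eta$-close to $Q_i$.

(b) For all measurable functions $g_i$ with values in $[1,3]$, the mean of $\prod_ig_i(Y_t^i)$ is at most $\prod_i\sup\{Pg_i: P\text{ is }\eta\text{-close to }Q_i\}$.

**Lemma V.2.** (Stability of records and counts): Let $\lambda=\log(n+1)$. Consider an $\eta$-diffuse process with $32n\lambda^2\eta^2\le1$ and $100\lambda\eta^2L\le1$.

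(i) The law of each $\omega_L^i$ is within $1/20$ of its reference law in total variation.

(ii) Let $t\le L$ and $X=\sum_if_i(\omega_t^i)$, where each $f_i$ takes values in $[0,1]$. Let $\mu$ be the reference mean of $X$. For $z\ge1$, with probability at least $1-2e^{-z}$,

$$\mu/6-2z\le X\le5\mu+6z. \tag{4}$$

*Proof:* By (a) and convexity, the law of $Y_t^i$ given $\omega_{t-1}^i$ is $\eta$-close to $Q_i$. The chain rule bounds the relative entropy of $\omega^i_L$ by $L\eta^2\le1/200$. Pinsker's inequality gives (i).

For (ii), put $\alpha=1-1/\lambda$, $\beta=1+1/\lambda$ and $r(\xi)=3\lambda\xi^2+32n\lambda^3\xi^4$. We claim that, for $\xi\ge-1$ and $0<x\le n+1$,

$$\begin{aligned}(1+\xi)x^\alpha&\le1+\alpha(x-1)+\xi+r(\xi),\\ (1+\xi)x^\beta&\ge1+\beta(x-1)+\xi-r(\xi).\end{aligned} \tag{5}$$

Suppose first that $|\xi|\le1/(2\lambda)$. Since $\lambda\ge2$, Taylor's formula gives $(1+\xi)^{\pm\lambda}\le1\pm\lambda\xi+3\lambda^2\xi^2$. Then (5) follows from the weighted arithmetic–geometric mean inequalities

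$$(1+\xi)x^\alpha\le\alpha x+\frac{(1+\xi)^\lambda}{\lambda},\qquad\beta x\le(1+\xi)x^\beta+\frac{(1+\xi)^{-\lambda}}{\lambda}.$$

If $|\xi|>1/(2\lambda)$, write $(1+\xi)x^a=x^a+\xi+\xi(x^a-1)$ for $a\in\{\alpha,\beta\}$. Compare $x^a$ with its tangent at 1, and use $|x^a-1|\le4n$ and $|\xi|\le8\lambda^3\xi^4$. This proves (5).

For $s\le t$, let $u^i_s$ be the mean of $f_i(\omega_t^i)$ when the reference kernels are run from $\omega_s^i$. Set $v_s^i=(1+nu_s^i)/(n+1)$. Dropping indices,

$$\tfrac1{n+1}\le v\le1,\qquad u\le v\le u+\tfrac1n,\qquad v/e\le v^\beta\le v\le v^\alpha\le ev. \tag{6}$$

Let $P$ be $\eta$-close to the kernel $Q_i$ of step $s$. Apply (5) with $\xi=dP/dQ_i-1$ and $x=v^i_s/v^i_{s-1}$, whose $Q_i$-means are 0 and 1. Since $Q_ir(\xi)\le\varepsilon:=4\lambda\eta^2$, we get

$$P\big[(v_s^i)^\alpha\big]\le(1+\varepsilon)(v^i_{s-1})^\alpha,\qquad P\big[(v_s^i)^\beta\big]\ge(1-\varepsilon)(v^i_{s-1})^\beta .$$

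Because $L\varepsilon\le1/25$, every factor of

$$M_s^+=\prod_i\big(1+(1+\varepsilon)^{t-s}(v_s^i)^\alpha\big),\qquad M_s^-=\prod_i\big(2-(1-\varepsilon)^{t-s}(v_s^i)^\beta\big)$$

lies in $[1,3]$. By (b), both products are supermartingales. Independence at time 0 and (6) give

$$\mathbb EM_0^+\le e^{3(\mu+1)},\qquad\mathbb EM_0^-\le2^ne^{-\mu/6}.$$

At time $t$ we have $M_t^+\ge2^X$ and $M_t^-\ge2^ne^{-X-1}$. By Markov's inequality, each side of (4) fails with probability at most $e^{-z}$. ∎

### C. Isolation of a set of agents

The next result is the basis of all our lower bounds. We call the agents in a set $\mathcal S$ *sources*, and write $\mathcal U$ for its complement.

**Proposition V.3.** (Isolation under joint connectivity): For large $N$ there is a multiple $L$ of $B$ with

$$\frac{cN^2B^2}{\log^{e_0}N}\le L\le N^2B^2 \tag{7}$$

and the following property. Fix a protocol and a set $\mathcal S$ with $1\le|\mathcal S|\le N/2$. Fix the initial histories of the agents in $\mathcal U$, and their costs for $L$ rounds. Then there are an admissible strategy for the digraphs and laws $\mathbb Q^j$, $j\in\mathcal U$, such that

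$$\mathrm{TV}\big(\text{law of the history of }j\text{ after }L\text{ rounds},\ \mathbb Q^j\big)\le1/10$$

for every rule that generates the sources' messages from their own inputs and the past of the whole network. In the digital case all graphs are undirected.

*Proof:* Let $n=|\mathcal U|\ge N/2$. For each channel type we specify reference kernels for $\mathcal U$, a family of *tests*, and a random digraph called the *proposal*. The kernels do not depend on the sources. The variable $Y_t^i$ contains the list and coins received in round $t$, so the record determines the history. A test in round $t$ checks (4) for a particular sum of functions of the records at time $t-1$.

If the tests of a round pass, the adversary draws the proposal and plays it, unless doing so would close a window whose union is not strongly connected. In that case, or if a test fails, it *aborts* and plays a fixed undirected Hamiltonian cycle from that round on. The digraphs are therefore always admissible.

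We analyze an *ideal execution* that skips the connectivity check and, from the first failed test on, draws independent observations from the reference kernels. The real and ideal executions agree until an abort. We will show that proposals satisfy (a) and (b) whenever the tests pass, with

$$\eta=C(\log N)^{(e_0-1)/2}/(NB).$$

The ideal execution is then $\eta$-diffuse. Let $L$ be the largest multiple of $B$ not exceeding $1/(100\lambda\eta^2)$. For large $N$, (7) holds and Lemma V.2 applies. By part (i) of that lemma, it will remain to show that the ideal execution meets an abort condition with probability at most $1/20$.

**Digital channels.** The adversary makes almost every agent hear its own message. This resembles the use of uninformative links against token forwarding in [8], [17]. Set

$$z=\log(100qN^2B^2),\qquad\rho=\min\{1,28qz/B\}.$$

*Reference kernels.* Append to each $Y_t^i$, $t\ge0$, a fresh uniform variable $U_t^i\in[0,1]$, drawn by the adversary and not shown to the agent. Suppose the kernels are defined up to time $t-1$, and let $\mu_t(a)$ be the reference mean of the number of agents that send $a$ in round $t$. Choose a maximizer $a_t$. Call a message $a\ne a_t$ *rare* if $\mu_t(a)\le30z$, and *common* otherwise.

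An agent is a *candidate* if it sends a rare message, or if it sends a common message $a$ and $U^i_{t-1}\le30z/\mu_t(a)$. The kernel of round $t$ is as follows.

- An agent that sends $a_t$ or a common message receives two samples of its own message.
- A candidate, with probability $\rho$, also receives two samples of $a_t$.

No other samples are received.

*Tests.* We test the number of senders of $a_t$ and, for each other message, the number of candidates that send it. For a common message the latter has reference mean $30z$. Suppose all tests pass. Then the set $M$ of senders of $a_t$ satisfies

$$|M|\ge\frac n{6q}-2z\ge\frac N{14q}.$$

Every other message has at most $156z$ candidates, and every common message has at least three. Arrange $\mathcal S$ in a path and count it as one more candidate. The total number of candidates is $h\le156qz\le|M|/2$.

*Proposal.* Join the senders of each common message in a cycle. Join $M$ in a cycle in a uniformly random order $i_1,\dots,i_{|M|}$. *Activate* each candidate independently with probability $\rho$. For the $l$th activated candidate, delete the edge $\{i_{2l-1},i_{2l}\}$ and join both endpoints to the candidate, or to the two ends of the path if the candidate is $\mathcal S$. Degrees are at most four. Agents in $\mathcal U\setminus M$ have exactly their reference kernels.

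*Diffuseness.* Let $J$ be the number of activated candidates, and call $i_1,\dots,i_{2J}$ *exposed*. An exposed agent receives one sample of $a_t$ and one of some message $b$. The law $P_b$ of its observation is $\kappa$-close to its kernel $Q_i=P_{a_t}$. Put

$$\theta:=162\rho h/|M|=O\big(\log^2N/(NB)\big),$$

so that $\theta\le1$ for large $N$. Each $i\in M$ is exposed with probability $2\rho h/|M|\le\theta$. Hence (a) holds with $\eta\ge\kappa\theta$.

For (b), write $\max_bP_bg_i=(1+\zeta_i)Q_ig_i$ for $i\in M$. Then $\zeta_i\in[0,2]$. Let $\bar\zeta$ be the average of the $\zeta_i$. Given the activations and the order, the observations are independent. Given only the activations, any $l$ specified agents of $M$ are all exposed with probability at most $(2J/|M|)^l$. Expanding the product, the conditional mean of $\prod_{i\in M}g_i$ is at most

$$\prod_{i\in M}\Big(1+\frac{2J\zeta_i}{|M|}\Big)Q_ig_i\le e^{2J\bar\zeta}\prod_{i\in M}Q_ig_i .$$

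For $i\in\mathcal U\setminus M$, the conditional mean of $g_i$ depends only on the activation of $i$, and it averages to $Q_ig_i$. Weighting the activations by these conditional means keeps them independent and raises each activation probability to at most $3\rho$. Since $e^{2\bar\zeta}-1\le27\bar\zeta$,

$$\frac{\mathbb E[\prod_{i\in\mathcal U}g_i\mid\mathcal F_{t-1}]}{\prod_{i\in\mathcal U}Q_ig_i}\le e^{81\rho h\bar\zeta}=\prod_{i\in M}e^{\theta\zeta_i/2}\le\prod_{i\in M}(1+\theta\zeta_i).$$

For a maximizing $b$, the quantity $(1+\theta\zeta_i)Q_ig_i$ is the mean of $g_i$ under $(1-\theta)Q_i+\theta P_b$. This law is $\kappa\theta$-close to $Q_i$, which proves (b).

*Probability of aborting.* By Lemma V.2(ii), some test fails with probability at most $2qLe^{-z}\le1/50$. If $\rho=1$, every proposal is connected.

If $\rho<1$, fix a window and two agents. In a round whose tests pass, form the components of the graph made of the window's earlier proposals and the current cycles and path. Insertions do not split these components. If the two agents lie in different components, one of those components misses $M$ and therefore contains a candidate. With probability $\rho$ that candidate is activated, and the component gains at least $N/(14q)$ agents. After $14q$ such successes the two components cannot be disjoint.

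The probability that the tests pass and the two agents stay apart is thus at most

$$\Pr\big(\mathrm{Bin}(B,\rho)<14q\big)\le e^{-28qz/8}\le e^{-7z}.$$

Summing over pairs and windows adds less than $1/100$. This settles the digital case.

**Analog channels.** Here the adversary reweights the senders so that all receivers hear almost exactly a prescribed mixture. We identify laws with densities, and a *mixture* means a mixture of the $W_m$.

*Approximation.* Let $\phi$ be the standard Gaussian density, and define

$$w_*(y)=\phi(y)e^{-A\|y\|-A^2/2},\qquad\|f\|_*=\Big(\int f^4/w_*^3\Big)^{1/4}.$$

Every mixture is at least $w_*$ and has norm at most $C$. So if two mixtures are within $\eta$ in this norm, each is $\eta$-close to the other.

The entire function $\zeta\mapsto\phi(y)\exp(\zeta m^\top y-\zeta^2\|m\|^2/2)$ equals $W_m(y)$ at $\zeta=1$. On $|\zeta|=2$ its modulus is at most $\phi(y)e^{2A\|y\|+2A^2}$, a function of finite norm. By Cauchy's estimate, truncating the power series at degree $O(\log N)$ gives functions $\widetilde W_m$ with

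$$\|W_m-\widetilde W_m\|_*\le\delta:=1/(NB).$$

They are polynomial in $m$, so they lie in a space $V$ of dimension $r=O(\log^{d_c}N)$. Let $\Phi$ be a $\delta$-net of the unit ball of the dual of $V$, with $|\Phi|\le(3/\delta)^r$. Extend its elements to the whole normed space by the Hahn–Banach theorem. We use the following fact.

(S) Let $\nu_l$ be finitely many mixtures, and let $\mathcal K$ be a compact convex set of coefficient vectors $w$ with $\sum_l|w_l|\le\Gamma$. Suppose that for each $\varphi\in\Phi$ some $w\in\mathcal K$ has $\varphi(\sum_lw_l\nu_l)\le a$. Then some $w\in\mathcal K$ has $\|\sum_lw_l\nu_l\|_*\le a+C\Gamma\delta$.

To see this, replace each $\nu_l$ by its approximant in $V$, and each functional in the dual unit ball by a nearest element of $\Phi$. Both changes cost at most $C\Gamma\delta$. Then apply the bilinear minimax theorem to $\mathcal K$ and the dual unit ball.

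*Reference kernels.* Take $Y_0^i$ constant. Given the kernels up to time $t-1$, let $m$ be the round-$t$ message of a uniformly random agent of $\mathcal U$ in the reference process. Set $\bar\nu_t=\mathbb EW_m$, and let $o_t\in V$ be a centerpoint of the law of $\widetilde W_m$. By separation, $o_t$ lies in the convex hull of the compact set $\{\widetilde W_m:m\in\mathcal M\}$. It is therefore within $\delta$ of a mixture $\nu_t^\circ$. The kernel of round $t$ gives each agent $\Delta-1$ independent samples of

$$\nu_t=(1-1/B)\,\nu_t^\circ+\bar\nu_t/B .$$

*Tests.* Set $z=\log(200|\Phi|N^2B^2)=O(\log^{d_c+1}N)$. For each $\varphi\in\Phi$, let $f(m)=\varphi(W_m-\bar\nu_t)/C\in[-1,1]$. We test three sums over $\mathcal U$: those of the positive part $f_+(m_t^i)$, of the negative part $f_-(m_t^i)$, and of the indicator of $\varphi(\widetilde W_{m_t^i})\le\varphi(o_t)$. Suppose all tests pass.

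The first two sums have equal reference means, so (4) gives $\sum_if_+(m_t^i)-30\sum_if_-(m_t^i)\le66z$. By (S), there are weights $w_i\in[1,30]$ with

$$\Big\|\sum_{i\in\mathcal U}w_i\big(W_{m_t^i}-\bar\nu_t\big)\Big\|_*\le Cz. \tag{8}$$

The third sum is at least $n/(6r+6)-2z>\Delta$. So after any $\Delta$ or fewer agents are excluded, each $\varphi$ still has an agent with $\varphi(W_{m^i_t}-\nu^\circ_t)\le2\delta$. By (S), there is a probability vector $\pi$ on the remaining agents of $\mathcal U$ with

$$\Big\|\sum_i\pi_iW_{m_t^i}-\nu_t^\circ\Big\|_*\le C\delta. \tag{9}$$

In both cases we take the solution of least Euclidean norm.

*Proposal.* Join the sources in a directed cycle, if there is more than one. Let $\mathcal U^+$ consist of $\mathcal U$ and one fixed source, which gets weight 1. Each agent of $\mathcal U^+$ independently draws $\Delta-1$ in-neighbors from $\mathcal U^+$ in sequence, excluding itself and those it has already drawn. With probability $1/B$ a draw is proportional to the weights. Otherwise it follows the vector $\pi$ for the current exclusions.

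*Diffuseness.* By (8) and (9), the law of each sample, given the agent's earlier draws, is $\eta'$-close to $\nu_t$ with $\eta'=C(z+\Delta)/(NB)$. By convexity, the same holds given its earlier samples.

Let $Z_l$ be the density of the first $l$ samples with respect to $\nu_t^{\otimes l}$. Then $\|Z_l-Z_{l-1}\|_4\le\eta'\|Z_{l-1}\|_4$, and so

$$\|Z_{\Delta-1}-1\|_4\le(1+\eta')^\Delta-1=O\big(\log^{d_c+2}N/(NB)\big).$$

This is (a). Different agents' lists are conditionally independent, which gives (b).

*Probability of aborting.* Some test fails with probability at most $6|\Phi|Le^{-z}\le3/100$. If the union over a window is not strongly connected, the members of some nonempty proper subset of $\mathcal U^+$ have drawn only from that subset.

Fix such a subset, of size $u$, and put $u'=\min\{u,n+1-u\}$. As long as the tests pass and no draw has left the subset, the next draw leaves it with probability at least $(n+1-u)/(30(n+1)B)$. There are $B(\Delta-1)u$ draws. All of them stay inside with probability at most $e^{-(\Delta-1)u'/60}\le(NB)^{-5u'}$.

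At most $2N^{u'}$ subsets have a given value of $u'$. Summing over subsets and windows gives at most $4(NB)^{-2}\le1/50$. This settles the analog case. ∎

## VI. Broadcast time and minimax agent regret

We now draw the consequences of Section V. All results are for the model of Section III.

**Theorem VI.1.** (Broadcast time): One bit can be delivered to all agents, with error probability at most $\epsilon$, in $O(\Delta N^2B^2\log(2N/\epsilon))$ rounds. Conversely, let $N$ be large and let $L\ge cN^2B^2/\log^{e_0}N$ be as in (7). Give a fresh uniform bit to a known nonempty set of at most $N/2$ agents. For every protocol there is an adversary under which, after $L$ rounds, each other agent guesses the bit with probability at most $3/5$. For digital channels this adversary uses undirected graphs.

*Proof:* The upper bound is Proposition V.1 with (1). For the converse, take zero costs, condition on the initial coins, and apply Proposition V.3. Under either value of the bit, the history of $j\in\mathcal U$ is within $1/10$ of the same law $\mathbb Q^j$. The two laws are thus within $1/5$ of each other, so no guess succeeds with probability above $(1+1/5)/2$. ∎

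The same lower bound applies to averaging. Give $\lfloor N/2\rfloor$ agents a common random input $\pm1$ and the others 0. An estimate within $1/4$ of the average then reveals the sign.

**Theorem VI.2.** (Upper bounds on agent regret): Against any adversary, the dynamics (3) satisfies, for every agent $j$,

$$\mathbb E\mathcal R_T^j\le CNHR\sqrt{dDT}.$$

In the strongly convex case, with the corresponding steps,

$$\mathbb E\mathcal R^j_T\le C\,\frac{NH^2}{p}\,dD\log(eT).$$

Here $D=O\big((d+\log N)\Delta N^2B^2\log(2NT)\big)$.

*Proof:* Consider the execution in which all decoding errors are corrected. It differs from the real one with probability at most $T\epsilon=1/T$. Decisions lie in $\mathcal X$ in both, so the expected regrets differ by at most $4NHR$. An incomplete last block contributes at most $2NHR\min\{D,T\}$. Both terms fit within the claimed bounds, using $R\le H/p$ in the strongly convex case. It remains to treat the complete blocks of the corrected execution.

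Take the blocks of one parity and reindex them by $l=1,\dots,K$, with $K\le T/D$. Let $F_l$ be the average of the costs over the agents and rounds of block $l$, and let $g_l$ be the corresponding average subgradient at $y_l$. The polled index and the rounding are drawn after these costs are chosen. Hence $\xi_l:=g_l-\hat g_l$ has mean zero given everything up to that choice. Define

$$h_l(v)=\hat g_l^\top v+\tfrac p4\|v-y_l\|^2,\qquad h'_l(v)=\xi_l^\top v+\tfrac p4\|v-y_l\|^2 .$$

Both are $(p/2)$-strongly convex, with gradients bounded by $G=3H\sqrt d$ on $\mathcal X$. The points $y_l$ are the online gradient descent iterates for $h_l$. Following the auxiliary-sequence device of [18], let $y_l'$ be the iterates for $h'_l$. For every $u\in\mathcal X$,

$$\begin{aligned}F_l(y_l)-F_l(u)&\le g_l^\top(y_l-u)-\tfrac p2\|y_l-u\|^2\\&\le[h_l(y_l)-h_l(u)]+[h'_l(y'_l)-h'_l(u)]+\xi_l^\top(y_l-y'_l).\end{aligned}$$

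The last term has mean zero and does not involve $u$. The sums of the bracketed terms obey the bounds of Section II, uniformly in $u$. Multiplying by $ND$ and adding the two parities completes the proof. ∎

The usual lower bound for delayed learning holds a random sign fixed over each block [16]. That argument does not suffice here, because a small leak about the sign could earn the agent a gain linear in $T$. We cancel the leak by centering the costs at the agent's posterior mean.

**Theorem VI.3.** (Lower bounds on agent regret): Let $N$ be large, $L$ as in (7), and $T\ge L$. For every protocol, dimension $d\ge1$ and agent $j$, some adversary with convex costs forces

$$\mathbb E\mathcal R^j_T\ge cNHR\sqrt{LT}.$$

If $H\ge2pR>0$, some adversary with strongly convex costs forces

$$\mathbb E\mathcal R^j_T\ge cNpR^2L\log(eT/L).$$

For digital channels both adversaries use undirected graphs.

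*Proof:* Choose $\mathcal S\not\ni j$ with $|\mathcal S|=\lfloor N/2\rfloor$, and divide time into $K=\lfloor T/L\rfloor$ blocks of length $L$. Let $\mathcal H_k$ be the whole past at the start of block $k$. The costs of $\mathcal U$ in that block will be determined by $\mathcal H_k$. Conditionally on $\mathcal H_k$, the adversary can therefore use the digraphs of Proposition V.3.

It also draws a uniform sign $\sigma_k$. For each round $t$ of the block in turn, define

$$b_t=\mathbb E[\sigma_k\mid\mathcal H_k,\text{ history of }j\text{ at the start of round }t],\qquad g_t=\frac{\sigma_k-b_t}4 .$$

Only the sources' costs will depend on $g_t$. The definition is not circular, since $b_t$ involves only the law of earlier rounds. By construction,

$$|g_t|\le\tfrac12,\qquad\mathbb E[g_t\mid\mathcal H_k,x_t^j]=0. \tag{10}$$

Given $\mathcal H_k$, the mean of $|b_t|$ equals the total variation distance between the laws of the history of $j$ under the two signs. By Proposition V.3 this is at most $1/5$. So the block average $S_k$ of the $g_t$ satisfies $\mathbb E[\sigma_kS_k\mid\mathcal H_k]\ge1/5$, and hence

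$$|S_k|\le\tfrac12,\qquad\mathbb E[S_k\mid\mathcal H_k]=0,\qquad\mathbb E[S_k^2\mid\mathcal H_k]\ge\tfrac1{25}. \tag{11}$$

Fix a unit vector $\mathbf e\in\mathbb R^d$.

*Convex costs.* Each source receives

$$\tfrac H2\big(g_t\,\mathbf e^\top x+(\|x\|-R)_+\big).$$

The other agents, and all agents after block $K$, receive this function with $g_t=0$. The network cost at $x$ is at least $\frac H2|\mathcal S|g_t\,\mathbf e^\top\Pi x$, with equality on $\mathcal X$. By (10), the expected cost of $j$ is nonnegative. Writing $Z=\sum_kS_k$ and choosing $u=\pm R\mathbf e$, we obtain

$$\mathbb E\mathcal R_T^j\ge\tfrac H2|\mathcal S|RL\,\mathbb E|Z| .$$

By (11), $\mathbb EZ^2\ge K/25$, and Azuma's inequality gives $\mathbb EZ^4\le CK^2$. Hölder's inequality yields $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge c\sqrt K$. The first bound follows because $K\ge T/(2L)$.

*Strongly convex costs.* We adapt the running-mean construction of [19]. For $|\zeta|\le R$, let $h_\zeta(x)=\psi(\|x-\zeta\mathbf e\|)$. Here $\psi(r)=pr^2/2$ up to $r=H/p$, and $\psi$ continues linearly with slope $H$. Since $H\ge2pR$, the function $h_\zeta$ is quadratic on $\mathcal X$. Projection onto $\mathcal X$ does not increase it, so we may replace $x_t^j$ by $\Pi x_t^j$.

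Let $a=|\mathcal S|/N\in[1/3,1/2]$, and set

$$c_1=0,\qquad c_{k+1}=c_k+\frac{aRS_k}{2k}.$$

In block $k$, the sources receive $h_{c_k+Rg_t/2}$ and the others receive $h_{c_k}$. Once $|c_k|>R/2$, we replace $g_t$ by 0 from then on, so all centers stay in $[-R,R]$. The sequence $c_k$ is a martingale with increments at most $R/(8k)$. By Doob's inequality, this stopping occurs with probability at most $1/8$. After block $K$ all agents receive $h_{c_{K+1}}$. We compare with $u=c_{K+1}\mathbf e$, so those last rounds contribute nonnegative regret.

On $\mathcal X$, the network cost is $\frac{Np}2\|x-\zeta_t\mathbf e\|^2$ plus a term independent of $x$, where $\zeta_t=c_k+aRg_t/2$. Since $c_{k+1}$ is the mean of $\zeta_t$ over the first $k$ blocks,

$$\sum_{t\le KL}(\zeta_t-c_{K+1})^2=\sum_{k=1}^K\Big(\sum_{t\in\text{block }k}(\zeta_t-c_k)^2-kL(c_{k+1}-c_k)^2\Big).$$

By (10), $\mathbb E\|x_t^j-\zeta_t\mathbf e\|^2\ge\mathbb E(\zeta_t-c_k)^2$. Subtracting, and using (11) before the stopping time, gives

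$$\mathbb E\mathcal R_T^j\ge\frac{Npa^2R^2L}8\sum_{k=1}^K\frac{\mathbb ES_k^2}k\ge cNpR^2L\log(eT/L).\qquad∎$$

**Remark VI.4.** (Dependence of the minimax regret on the network): Fix $d,H,R$, and in the strongly convex case fix $p\le H/(2R)$. For $T\ge N^2B^2$, and up to powers of $\log(NT)$, the orders are as follows.

| Network | One bit | Convex regret | Strongly convex regret |
|---|---|---|---|
| Fixed, noisy (upper bounds) | $N$ | $N^{3/2}\sqrt T$ | $N^2$ |
| Switching, noiseless (upper bounds) | $NB$ | $N^{3/2}\sqrt{BT}$ | $N^2B$ |
| Switching, noisy (optimal) | $N^2B^2$ | $N^2B\sqrt T$ | $N^3B^2$ |

The last row is Theorems VI.1–VI.3. The other rows follow from the proof of Theorem VI.2 with a faster rule in place of (2). Without noise, flooding gives $\tau=NB$. On a fixed strongly connected digraph, repeating each flooding step and thresholding gives $\tau=O(\Delta N\log(2N/\epsilon))$. The quadratic delay thus arises only when noise and switching occur together. The noiseless logarithmic bound of [1] is linear in $B$, and no algorithm has that dependence in the present model. •

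**Remark VI.5.** (Scope of the lower bounds): The proofs use three features of the model: the adversary reacts to current messages, links do not identify their senders, and the channel stays fixed as $N$ grows. We make no lower-bound claim for digraphs chosen in advance, for labeled links, or for packets long enough to be decoded reliably within one round. The digital graphs are weight-balanced with unit weights, so they lie in the class of [1]. The analog digraphs need not be weight-balanced. •

## VII. Conclusions

Over adaptively switching networks with unlabeled noisy links, and with $B$ polynomial in $N$, the time to deliver one bit is the square of the noiseless bound $NB$, up to logarithms. Cooperation among receivers, which is effective under uniformly random contacts, saves at most logarithmic factors in the worst case. In fixed dimension the same delay determines the minimax agent regret. Open questions include the exact logarithmic factors, the dependence of the regret on $d$, analog messages on weight-balanced digraphs, and the optimal delay when the digraphs are chosen in advance.

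## References

[1] D. Mateos-Núñez and J. Cortés, "Distributed online convex optimization over jointly connected digraphs," *IEEE Transactions on Network Science and Engineering*, vol. 1, no. 1, 2014.

[2] F. Yan, S. Sundaram, S. V. N. Vishwanathan, and Y. Qi, "Distributed autonomous online learning: regrets and intrinsic privacy-preserving properties," *IEEE Transactions on Knowledge and Data Engineering*, vol. 25, no. 11, 2013.

[3] S. Hosseini, A. Chapman, and M. Mesbahi, "Online distributed optimization on dynamic networks," 2014. arXiv:1412.7215.

[4] Y. Wan, T. Wei, M. Song, and L. Zhang, "Nearly optimal regret for decentralized online convex optimization," in *Conference on Learning Theory*, 2024.

[5] S. Yang, W. Yang, W. Jiang, Y. Wan, and L. Zhang, "Optimal regret for communication-efficient decentralized online learning," 2026. arXiv:2610.38334.

[6] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Transactions on Automatic Control*, vol. 54, no. 11, 2009.

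[7] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," 2010. arXiv:1003.5941.

[8] F. Kuhn, N. Lynch, and R. Oshman, "Distributed computation in dynamic networks," in *ACM Symposium on Theory of Computing*, 2010.

[9] B. Charron-Bost and P. Lambein-Monette, "Randomization and quantization for average consensus," 2018. arXiv:1804.10919.

[10] S. Kar and J. M. F. Moura, "Distributed consensus algorithms in sensor networks with imperfect communication: link failures and channel noise," *IEEE Transactions on Signal Processing*, vol. 57, no. 1, 2009.

[11] S. Rajagopalan and L. Schulman, "A coding theorem for distributed computation," in *ACM Symposium on Theory of Computing*, 1994.

[12] L. Boczkowski, O. Feinerman, A. Korman, and E. Natale, "Limits for rumor spreading in stochastic populations," 2017. arXiv:1712.08507.

[13] N. D'Archivio, A. Korman, E. Natale, and R. Vacus, "Fast and robust information spreading in the noisy PULL model," 2024. arXiv:2411.02560.

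[14] R. Rado, "A theorem on general measure," *Journal of the London Mathematical Society*, vol. 21, 1946.

[15] E. Hazan, "Introduction to online convex optimization," *Foundations and Trends in Optimization*, vol. 2, no. 3–4, 2016.

[16] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Transactions on Information Theory*, vol. 48, no. 7, 2002.

[17] C. Dutta, G. Pandurangan, R. Rajaraman, Z. Sun, and E. Viola, "Global information sharing under network dynamics," 2014. arXiv:1409.7771.

[18] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM Journal on Optimization*, vol. 19, no. 4, 2009.

[19] J. Abernethy, P. L. Bartlett, A. Rakhlin, and A. Tewari, "Optimal strategies and minimax lower bounds for online convex games," in *Conference on Learning Theory*, 2008.
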